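\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{inftheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}

\title{Ergodicity without Strong Monotonicity:\\
An Exact Criterion for Stochastic Methods in Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vlatakis-Gkaragkounis, Giannou, Chen and Xie proved that Stochastic Extragradient (SEG) and Stochastic Gradient Descent Ascent (SGDA) with a constant step-size $\gamma$ are ergodic Markov chains when the operator is weakly quasi-strongly monotone. This hypothesis excludes bilinear games and linear programs. We show that for a monotone $\ell$-Lipschitz problem on any closed convex set, with any $\gamma<1/\ell$ and non-degenerate noise of bounded variance, SEG has a stationary distribution \emph{if and only if} the solution set is nonempty and bounded. The chain is then positive Harris recurrent and obeys a Law of Large Numbers and a functional Central Limit Theorem. It converges geometrically under light-tailed noise, and at rate $o(t^{-(p-1)})$ under $p$ moments, with an optimal exponent. For unconstrained problems with additive light-tailed noise, the relaxation time is $O(\gamma^{-2})$, which is also optimal. The analysis rests on a growth condition with a moving anchor. This condition contains the earlier non-monotone class, and on that class it extends both step-size ranges to the largest possible ones.
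\end{abstract}

\section{Introduction}

Variational inequalities give a common description of minimization problems, zero-sum games and equilibrium models. When the operator $V$ is observed with noise, the standard solvers are SEG and SGDA, often run with a constant step-size. Their iterates then keep fluctuating, and the natural question is whether their \emph{law} converges.

Vlatakis-Gkaragkounis, Giannou, Chen and Xie \cite{VGCX} answered this question for unconstrained problems satisfying
\begin{equation}\label{eq:wqsm}
\ip{V(x)}{x-x^*}\ge \mu|x-x^*|^2-\lambda\qquad\text{for all }x,
\end{equation}
with $\mu>0$. Their main result gives a unique stationary distribution, geometric convergence, a Law of Large Numbers (LLN) and a Central Limit Theorem (CLT). Condition \eqref{eq:wqsm}, which they also keep in their application to convex-concave games, requires an inward pull that grows linearly with the distance to $x^*$. Extragradient, however, was designed for problems such as bilinear games, where there is no inward pull at all. We determine what happens on the whole monotone class.

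\paragraph{Our contributions.}
We keep the oracle model of \cite{VGCX} and allow closed convex constraints.
\begin{itemize}[leftmargin=*]
\item For monotone $\ell$-Lipschitz operators and every $\gamma<1/\ell$, SEG is ergodic if the solution set is nonempty and bounded. Otherwise it has no stationary distribution. The same dichotomy holds for cohypomonotone operators, and for SGDA on bounded monotone or cocoercive operators (Theorem~\ref{thm:iff}).
\item We prove ergodicity, an LLN and a functional CLT under one condition that covers these problems as well as \eqref{eq:wqsm} (Theorems~\ref{thm:erg} and~\ref{thm:clt}). Under \eqref{eq:wqsm}, the admissible step-sizes grow from $\gamma<1/(2\mu+\sqrt3\ell)$ to $\gamma<1/\ell$ for SEG. For SGDA with $|V(x)|\le L(1+|x|)$, they grow from $\gamma<\mu/L^2$ to $\gamma<2\mu/L^2$.
\item We characterize the monotone problems on which the geometric bound of \cite{VGCX} persists (Theorem~\ref{thm:geo}).
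\item For unconstrained monotone problems with additive light-tailed noise, we obtain the rate $e^{-c\gamma^2t}$ with constants independent of $\gamma$ (Theorem~\ref{thm:gamma}). In \cite{VGCX} the dependence of the rate on $\gamma$ is unspecified.
\item We show that the two step-size ranges, the exponents in the monotone case and the order $\gamma^2$ cannot be improved (Proposition~\ref{prop:sharp}).
\end{itemize}

\paragraph{Our challenges.}
The usual descent inequality for extragradient has two negative terms, one from $\ip{V(x)}{x-x^*}$ and one from $|V(x)|^2$. Neither needs to grow at infinity. For the monotone operator $V(x)=(x_2,-x_1,\tanh x_3)$, the first vanishes on a plane and the second is bounded on a line. Both must compete with noise of arbitrary variance, and we do not want to shrink the step-size to compensate. In addition, a single step may have length comparable to $|x|$, so the chain cannot be treated as a random walk with bounded increments.

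\paragraph{Our techniques.}
We replace the fixed reference point $x^*$ by an \emph{anchor} chosen from a bounded set after the look-ahead point is known. A monotone problem with a nonempty bounded solution set always has an anchor toward which the pull is bounded below. The cost of moving the anchor is linear in the length of the step, and the negative quadratic term of extragradient absorbs it. The resulting inequality holds for every realization of the noise, which lets us derive both polynomial and exponential drift conditions from it.

\subsection{Related work}

\paragraph{Variational inequalities.}
Extragradient is due to Korpelevich \cite{Kor}. For monotone problems, the analyses of SEG in \cite{JNT,Gidel,YL} bound a gap function over a bounded set, and \cite{HIMM} proves convergence with two decreasing step-sizes. These results do not address the limiting law of the iterates. Zhuang, Han and Yin \cite{ZHY} recently proved a last-iterate CLT for bilinear games with decreasing step-sizes, and they point out that \cite{VGCX} does not cover such games. The Markov chain analysis was extended to random reshuffling in \cite{EVV}, still under quasi-strong monotonicity. For regularized learning without extrapolation, \cite{LMBB} studies recurrence in strongly monotone games and its failure in null-monotone ones. Bianchi, Hachem and Salim \cite{BHS} give sufficient conditions for the existence and tightness of invariant measures of a forward-backward method with small steps. Our non-monotone term $\rho|V|^2$ comes from the weak Minty condition of \cite{DDJ}, and the threshold $\gamma/(1+\gamma\ell)$ from the deterministic analysis of \cite{Pethick}.

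\paragraph{Constant step-size SGD and stochastic approximation.}
The Markov chain approach is developed in \cite{DDB,MG,Wang} for strongly convex or contractive problems and in \cite{Yu} under quadratic dissipativity. The closest results beyond quadratic growth are \cite{ZHCX,ZMM}. They treat convex minimization with sub-quadratic tails, small steps and prescribed curvature near a unique minimizer, and they need no noise density. We require non-degenerate noise, but no potential function, curvature or uniqueness. Our exponents in the monotone case match the classical ones for the single-server queue \cite[Chapter X]{Asm}, which is a special case of projected SEG. We are not aware of an earlier necessary and sufficient condition for ergodicity of SEG on nonlinear monotone problems.

\section{Problem setup}

\subsection{Variational inequalities}

Let $\X\subseteq\R^d$ be nonempty, closed and convex, with Euclidean projection $\Pi$. Let $V:\X\to\R^d$ be Borel and bounded on bounded sets. We consider the problem
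\begin{equation}\tag{VI}
\text{find }x^*\in\X\text{ such that }\ip{V(x^*)}{z-x^*}\ge0\text{ for all }z\in\X,
\end{equation}
with solution set $\X^*$. For $\rho\ge 0$, we call $V$ \emph{$\rho$-cohypomonotone} if
\[
\ip{V(x)-V(z)}{x-z}\ge-\rho|V(x)-V(z)|^2\qquad\text{for all }x,z\in\X .
\]
It is \emph{monotone} if this holds with $\rho=0$, and \emph{$1/\ell$-cocoercive} if it holds with $\rho=-1/\ell$. For continuous monotone $V$, Minty's lemma gives
\[
\X^*=\{x\in\X:\Gap(x)\le0\},\qquad \Gap(x):=\sup_{z\in\X}\ip{V(z)}{x-z}.
\]
For discontinuous monotone $V$ we take this as the definition of $\X^*$.

\begin{example}[Convex minimization]
If $V=\nabla f$ with $f$ convex and $\ell$-smooth, then $V$ is $1/\ell$-cocoercive. Logistic and Huber losses have bounded gradients, so they violate \eqref{eq:wqsm} on $\R^d$.
\end{example}

\begin{example}[Saddle-point problems]\label{ex:saddle}
If $\mathcal L$ is differentiable and convex-concave on $\X=\X_1\times\X_2$, then $V=(\nabla_1\mathcal L,-\nabla_2\mathcal L)$ is monotone. Unconstrained bilinear games and Lagrangians of linear programs are of this form and violate \eqref{eq:wqsm}.
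\end{example}

\subsection{Assumptions}

\begin{assumption}\label{as:oracle}
A query at $x$ returns $V(x)+U(x)$, where each query uses an independent copy of a jointly measurable random field $U$. We have $\E U(x)=0$ and $\sup_x\E|U(x)|^p<\infty$ for some $p\ge2$. We write $\sigma^2=\sup_x\E|U(x)|^2$.
\end{assumption}

The case $p=2$ is the oracle of \cite{VGCX}. The noise is \emph{light-tailed} if $\sup_x\E e^{\kappa_0|U(x)|}<\infty$ for some $\kappa_0>0$. It is \emph{additive} if the law of $U(x)$ does not depend on $x$.

\begin{assumption}[Moving anchor]\label{as:anchor}
There are $\mu>0$, $q\in(0,2]$, $\lambda,R\ge0$ and $\rho\in\R$ such that every $x\in\X$ has an \emph{anchor} $z\in\X$ with $|z|\le R$ and
\begin{equation}\label{eq:anchor}
\ip{V(x)}{x-z}\ge\mu|x|^q-\rho|V(x)|^2-\lambda .
\end{equation}
\end{assumption}

Condition \eqref{eq:wqsm} gives \eqref{eq:anchor}, after adjusting $\mu$ and $\lambda$, with $z=x^*$, $q=2$ and $\rho=0$. If also $|V(x)|\le L(1+|x|)$, then any $\rho>-\mu/L^2$ is allowed, where $\mu$ is the constant in \eqref{eq:wqsm}.

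For monotone operators we use the following form of the classical recession criterion (see \cite[Section 2.3]{FP}). A unit vector $e$ is an \emph{escape direction} if $x+te\in\X$ and $\ip{V(x)}{e}\le0$ for all $x\in\X$ and $t\ge0$.

\begin{lemma}\label{lem:geometry}
For monotone $V$, the following are equivalent:
\begin{enumerate}[label=(\alph*),nosep]
\item $\X^*$ is nonempty and bounded;
\item there is no escape direction;
\item there are $z_1,\dots,z_n\in\X$, $\mu>0$ and $\lambda\ge0$ with $\max_i\ip{V(z_i)}{x-z_i}\ge\mu|x|-\lambda$ on $\X$.
\end{enumerate}
In this case Assumption~\ref{as:anchor} holds with $q=1$ and $\rho=0$.
\end{lemma}

\section{Algorithms}\label{sec:alg}

We describe one step, from $x=x_t$ to $x_+=x_{t+1}$.

\textbf{Stochastic Gradient Descent Ascent.} With $U$ the noise of a query at $x$,
\begin{equation}\tag{SGDA}
x_+=\Pi\big(x-\gamma(V(x)+U)\big).
\end{equation}

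\textbf{Double step-size Stochastic Extragradient.} With $\eta=\alpha\gamma$ and $U'$ the noise of a second query at $y$,
\begin{equation}\tag{SEG}
y=\Pi\big(x-\gamma(V(x)+U)\big),\qquad x_+=\Pi\big(x-\eta(V(y)+U')\big).
\end{equation}
For SGDA we set $y=x$, $U'=U$ and $\eta=\gamma$, so that the last formula describes both methods. Each is a time-homogeneous Markov chain on $\X$, whose kernel we denote by $P$.

\begin{assumption}\label{as:step}
With $\rho$ as in Assumption~\ref{as:anchor}, one of the following holds.
\begin{enumerate}[label=(S\arabic*),nosep]
\item SEG is run, $V$ is $\ell$-Lipschitz, $\gamma\ell<1$, $\alpha\in(0,1]$ and $\rho=0$.
\item SEG is run on $\X=\R^d$, $V$ is $\ell$-Lipschitz, $\gamma\ell<1$, $\alpha>0$ and $\rho+\alpha\gamma/2<\gamma/(1+\gamma\ell)$.
\item SGDA is run and $\rho+\gamma/2<0$.
\end{enumerate}
\end{assumption}

\subsection{A pathwise descent inequality}

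Throughout the paper we use the notation
\[
u(x)=\sqrt{1+|x|^2},\qquad r(x)=|x-\Pi(x-\gamma V(x))|,\qquad N=1+|U|+|U'|.
\]
The function $r$ is the natural residual. It equals $\gamma|V(x)|$ when $\X=\R^d$.

\begin{lemma}\label{lem:path}
Under Assumptions~\ref{as:anchor} and~\ref{as:step} there are $a,K>0$ such that, for every $x\in\X$ and every realization of the noise,
\begin{equation}\label{eq:path}
u(x_+)^2\le u(x)^2-a\,u(x)^q-a\,r(x)^2-2\eta\ip{U'}{x}+KN^2 .
\end{equation}
\end{lemma}

\section{Main Results}\label{sec:main}

\begin{inftheorem}
On a monotone $\ell$-Lipschitz problem with non-degenerate noise, SEG with $\gamma<1/\ell$ has a stationary distribution exactly when the solution set is nonempty and bounded. In that case, and more generally under the moving anchor condition, the chain converges to a unique stationary distribution from every initial point, and its averages satisfy an LLN and a functional CLT.
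\end{inftheorem}

\paragraph{Proof sketch.}
As in \cite{VGCX,Yu}, sufficiency comes from small sets and a drift condition. The anchor no longer appears in \eqref{eq:path}, and the only noise term that grows with $x$ has mean zero. We can therefore take powers and exponentials of \eqref{eq:path} before taking expectations. For necessity, the coordinate of the iterate along an escape direction is a non-degenerate submartingale, which cannot be stationary. For the dependence on $\gamma$, monotonicity limits the separation of two trajectories to a factor $1+O(\gamma^2)$ per step, and noise of size $\gamma$ can close their distance on the same time scale.

Non-degeneracy has the following meaning.

\begin{assumption}\label{as:noise}
For every bounded $C\subseteq\X$ and all $M,\varepsilon>0$ there is $\delta>0$ such that $\Prob(U(x)\in S)\ge\delta$ for all $x\in C$ and all Borel sets $S\subseteq\{|w|\le M\}$ of Lebesgue measure at least $\varepsilon$.
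\end{assumption}

This holds under \cite[Assumption 5]{VGCX}, read with independent summands (see Appendix~\ref{app:minor}). In particular, it holds whenever the noise contains an independent $\mathcal N(0,s^2I)$ component with $s>0$.

\subsection{Minorization Condition \& Drift Properties}

\begin{lemma}\label{lem:small}
Under Assumptions~\ref{as:oracle} and~\ref{as:noise}, both chains are irreducible and aperiodic, and every bounded Borel subset of $\X$ is small.
\end{lemma}

\begin{lemma}\label{lem:drift}
Suppose that Assumption~\ref{as:oracle} and \eqref{eq:path} hold.
\begin{enumerate}[label=(\roman*),nosep]
\item For each $k\in(0,p]$ there are $c,b>0$ and a bounded set $C$ with $Pu^k\le u^k-c\,u^{k-2+q}+b\one_C$.
\item If $q\ge1$ and the noise is light-tailed, there are $\tau,c,b>0$ and a bounded set $C$ with $Pe^{\tau u}\le(1-c)e^{\tau u}+b\one_C$.
\end{enumerate}
\end{lemma}

\subsection{Invariant Measure \& Limit Theorems}

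For a signed measure $\nu$, let $\|\nu\|_f=\sup_{|\phi|\le f}|\nu(\phi)|$. The choice $f\equiv1$ gives the total variation norm $\|\nu\|_{\rm TV}$.

\begin{theorem}\label{thm:erg}
Under Assumptions~\ref{as:oracle}--\ref{as:noise}, the chain is aperiodic and positive Harris recurrent. Its unique stationary distribution $\pi$ satisfies $\pi(u^{p-2+q})<\infty$. Moreover, the following hold for every $x\in\X$.
\begin{enumerate}[label=(\roman*)]
\item If $q=2$ and $k\in(0,p]$, then $\|P^t(x,\cdot)-\pi\|_{u^k}\le Ku(x)^k\kappa^t$.
\item If $q\ge1$ and the noise is light-tailed, then $\|P^t(x,\cdot)-\pi\|_{e^{\tau u}}\le Ke^{\tau u(x)}\kappa^t$.
\item If $q<2$ and $0\le s\le p-2+q$, then $\|P^t(x,\cdot)-\pi\|_{u^s}=o\big(t^{-(p-2+q-s)/(2-q)}\big)$.
\end{enumerate}
The constants $K,\tau>0$ and $\kappa\in(0,1)$ do not depend on $x$ or $t$.
\end{theorem}

\begin{theorem}\label{thm:clt}
Under Assumptions~\ref{as:oracle}--\ref{as:noise}, the following hold from every initial point.
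\begin{enumerate}[label=(\roman*)]
\item If $\pi(|\phi|)<\infty$, then $T^{-1}\sum_{t<T}\phi(x_t)\to\pi(\phi)$ almost surely.
\item Suppose that $s:=p/2-2+q\ge0$ and $\sup|\phi|/u^s<\infty$. With $\bar\phi=\phi-\pi(\phi)$,
\[
\Big(T^{-1/2}\sum_{t<\lfloor Tv\rfloor}\bar\phi(x_t)\Big)_{v\in[0,1]}\Longrightarrow\ \sigma_\phi\,\mathsf B,
\qquad \sigma_\phi^2=\pi(\bar\phi^2)+2\sum_{t\ge1}\pi(\bar\phi\,P^t\bar\phi)<\infty,
\]
where $\mathsf B$ is a standard Brownian motion.
\end{enumerate}
\end{theorem}

The case $p=q=2$ contains \cite[Theorem 2(1--2), Theorems 3 and 4]{VGCX}, with the larger step-size ranges stated in the introduction. Theorems~\ref{thm:erg}(i),(iii) and~\ref{thm:clt} also tolerate noise that grows with $x$; see the remark in Appendix~\ref{app:minor}.

\subsection{An Exact Criterion for Ergodicity}

The next theorem makes no coercivity assumption.

\begin{theorem}\label{thm:iff}
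Let Assumptions~\ref{as:oracle} and~\ref{as:noise} hold, and consider any of the following settings.
\begin{enumerate}[label=(M\arabic*)]
\item SEG is run, $V$ is monotone and $\ell$-Lipschitz, $\gamma\ell<1$ and $\alpha\in(0,1]$.
\item SEG is run on $\R^d$, $V$ is $\rho$-cohypomonotone and $\ell$-Lipschitz, and $(\rho,\alpha,\gamma)$ is as in (S2).
\item SGDA is run, and either $V$ is monotone with $|V(x)|^2=o(|x|)$ at infinity and $\gamma>0$ is arbitrary, or $V$ is $1/\ell$-cocoercive and $\gamma\ell<2$.
\end{enumerate}
Then the following are equivalent:
\begin{enumerate}[label=(\alph*),nosep]
\item $\X^*$ is nonempty and bounded;
\item the chain has a stationary distribution;
\item the chain is aperiodic and positive Harris recurrent.
\end{enumerate}
When they hold, Theorems~\ref{thm:erg} and~\ref{thm:clt} apply with $q=1$.
\end{theorem}

Thus $p$ moments of the noise give $p-1$ moments of $\pi$ and total variation convergence at rate $o(t^{-(p-1)})$. The functional CLT holds for bounded test functions when $p=2$, and for the iterates themselves when $p=4$.

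The proof in \cite{VGCX} gives a geometric bound whose prefactor is linear in the initial point. We can say exactly when a bound of this form holds.

\begin{theorem}\label{thm:geo}
Consider settings (M1) and (M2) of Theorem~\ref{thm:iff}, with $\X^*$ nonempty and bounded. There exist $K<\infty$ and $\kappa\in(0,1)$ such that
\begin{equation}\label{eq:geo}
\|P^t(x,\cdot)-\pi\|_u\le Ku(x)\kappa^t\qquad\text{for all }x\text{ and }t
\end{equation}
if and only if $r(x)\ge c|x|-c'$ on $\X$ for some $c,c'>0$.
\end{theorem}

\subsection{Dependence on the Step-size \& Optimality}

The following result does not use Assumption~\ref{as:noise}, and the noise may be bounded.

\begin{theorem}\label{thm:gamma}
Let $V$ be monotone and Lipschitz on $\R^d$, with $\X^*$ nonempty and bounded, and fix $\alpha\in(0,1]$. Let Assumption~\ref{as:oracle} hold with additive light-tailed noise whose law has a nonzero absolutely continuous part. There are $\gamma_1,\tau,c,K>0$ such that, for every $\gamma\in(0,\gamma_1]$, SEG has a unique stationary distribution $\pi_\gamma$, which satisfies $\pi_\gamma(e^{\tau u})\le K$ and
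\[
\|P^t(x,\cdot)-\pi_\gamma\|_{e^{\tau u}}\le K\,e^{\tau u(x)}\,e^{-c\gamma^2t}\qquad\text{for all }x\text{ and }t.
\]
\end{theorem}

Let $J$ denote the rotation of $\R^2$ by a right angle.

\begin{proposition}\label{prop:sharp}
In the following examples the problem is unconstrained and the noise is additive.
\begin{enumerate}[label=(\roman*)]
\item With standard Gaussian noise, SEG on $V(x)=\ell x$ has no stationary distribution if $\gamma\ge1/\ell$. Neither has SGDA on $V(x)=\mu x+\sqrt{L^2-\mu^2}\,Jx$ if $\gamma\ge2\mu/L^2$.
\item Let $d=1$ and $V(x)=\max(-1,\min(x,1))$. Let the noise have a positive symmetric density with $\Prob(|U|>v)\asymp v^{-m}$ as $v\to\infty$, where $m>2$. For either algorithm, with $\gamma<1$ and $\alpha\le1$, and for every $\varepsilon>0$,
\[
\pi(|x|>v)\ge cv^{1-m}\quad\text{and}\quad\|P^t(0,\cdot)-\pi\|_{\rm TV}\ge t^{-(m-1)-\varepsilon}
\]
for some $c>0$ and all large $v$ and $t$. The functional CLT fails for $\phi(x)=|x|^s$ if $s>m/2-1$.
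\item With standard Gaussian noise, $\gamma<1$ and $\alpha\le1$, SEG on $V(x)=Jx$ satisfies $\|P^t(x,\cdot)-\pi_\gamma\|_{e^{\tau u}}\ge\tau|x|(1-\gamma^2)^t$ for every $\tau>0$.
\end{enumerate}
\end{proposition}

The noise in (ii) satisfies Assumption~\ref{as:oracle} whenever $m>p$. Letting $m\downarrow p$ shows that, for $q=1$, none of the moment exponent $p-1$, the total variation exponent $p-1$ and the growth exponent $p/2-1$ can be increased.

\section{Applications}\label{sec:app}

\subsection{Bias under Weak Quasi-Strong Monotonicity}

Put $\epsilon_\gamma=2\gamma\sigma^2/(1-\gamma\ell)$. The bias bound for SEG in \cite[Theorem 2(3)]{VGCX} extends to constraints and to the full step-size range.

\begin{proposition}\label{prop:bias}
Let \eqref{eq:wqsm}, (S1) and Assumptions~\ref{as:oracle} and~\ref{as:noise} hold. Then
\[
\int|x-x^*|^2\,\pi(dx)\le\Big(\frac1\mu+\frac{2\gamma}{1-\gamma\ell}\Big)(\lambda+\epsilon_\gamma).
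\]
\end{proposition}

\subsection{Monotone Problems and Convex-Concave Games}

\begin{theorem}\label{thm:gap}
Consider setting (M1) of Theorem~\ref{thm:iff}, with $\X^*$ nonempty and bounded. The averages of the iterates $x_t$ and of the look-ahead points $y_t$ converge almost surely to deterministic points $\bar x_\gamma$ and $\bar y_\gamma$ that do not depend on $x_0$. They satisfy
\[
\Gap(\bar y_\gamma)\le\epsilon_\gamma,\qquad|\bar x_\gamma-\bar y_\gamma|\le\frac{2\gamma\sigma}{1-\gamma\ell}.
\]
In Example~\ref{ex:saddle} we also have $\sup_{z\in\X}\big[\mathcal L(\bar y_{\gamma,1},z_2)-\mathcal L(z_1,\bar y_{\gamma,2})\big]\le\epsilon_\gamma$.
\end{theorem}

The order $\gamma\sigma^2$ is familiar from finite-time bounds on restricted gaps \cite{JNT,Gidel}. Ergodicity adds that the averages converge, and that all runs share the same limit. For instance, the theorem applies to the Lagrangian of every linear program whose primal and dual optimal sets are nonempty and bounded. By Theorem~\ref{thm:iff}, no other linear program admits a stationary distribution.

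\section{Concluding remarks}

For monotone Lipschitz problems, ergodicity of SEG is decided by the solution set alone. The rate of convergence depends on the tails of the noise and on the growth of the residual. Our constants may depend on the dimension, and our noise conditions exclude finitely supported noise. We also use independent samples in the two steps of SEG, and the same-sample method can behave differently \cite{YL}. It remains open whether Theorem~\ref{thm:gamma} holds under constraints or state-dependent noise, and whether the criterion of Theorem~\ref{thm:iff} holds for optimistic methods.

\appendix

\section{Background on Markov Chains}

A chain is \emph{irreducible} if there is a nonzero measure $\psi$ such that every set of positive $\psi$-measure is reached with positive probability from every point. A set $C$ is \emph{small} if $P^n(x,\cdot)\ge\nu$ for all $x\in C$, for some $n\ge1$ and some nonzero measure $\nu$. We use the following published results.

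\begin{fact}[{\cite[Proposition 5.2.4]{MT}}]\label{f:small}
The state space of an irreducible chain is a countable union of small sets. If $S$ is small and $\inf_{x\in C}P(x,S)>0$, then $C$ is small.
\end{fact}

\begin{fact}\label{f:drift}
Let the chain be irreducible and aperiodic. Suppose that $PW\le W-cf+b\one_C$, where $W,f\ge1$ are finite, $c>0$, $C$ is small and $W$ is bounded on $C$.
\begin{enumerate}[label=(\alph*),nosep]
\item The chain is positive Harris recurrent with a unique stationary distribution $\pi$. We have $\pi(f)<\infty$, and $P^t(x,\cdot)\to\pi$ in total variation for all $x$. If $\pi(W)<\infty$, then $\sum_t\|P^t(x,\cdot)-\pi\|_f\le KW(x)$ \cite[Theorems 11.3.4 and 14.0.1]{MT}.
\item If $f=W$, then $\|P^t(x,\cdot)-\pi\|_W\le KW(x)\kappa^t$ for some $\kappa<1$ \cite[Theorem 16.0.1]{MT}.
\item If $f=W^{1-\zeta}$ with $\zeta\in(0,1]$, then $t^{\beta-1}\|P^t(x,\cdot)-\pi\|_{W^{1-\beta\zeta}}\to0$ for $1\le\beta\le1/\zeta$ \cite[Theorem 3.6]{JR}.
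\end{enumerate}
\end{fact}

\begin{fact}\label{f:lln}
Suppose that $P^t(x,\cdot)\to\pi$ in total variation for all $x$. Then the chain is positive Harris recurrent, and the LLN holds for $\pi$-integrable functions from every initial point \cite[Section 17.1]{MT}. The chain started at any point can be coupled with its stationary version so that the two agree after an almost surely finite time \cite[Chapter III]{Lindvall}.
\end{fact}

\begin{fact}[{\cite[Theorem 14.3.7]{MT}}]\label{f:comp}
For a positive Harris chain, if $W,f,g$ are finite and nonnegative and $PW\le W-f+g$, then $\pi(f)\le\pi(g)$.
\end{fact}

\begin{fact}[\cite{DR}]\label{f:clt}
For a stationary ergodic chain, suppose that $\pi(\bar\phi)=0$ and $\sum_{t\ge0}\pi(|\bar\phi\,P^t\bar\phi|)<\infty$. Then the convergence displayed in Theorem~\ref{thm:clt}(ii) holds.
\end{fact}

In the proofs, $c$ and $K$ denote positive constants that may change between lines. They never depend on the state or on the realization of the noise. We write $\theta=\gamma\ell$, and $u$ for $u(x)$.

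\section{Omitted Proofs of Sections 2 and~\ref{sec:alg}}

\subsection{Existence of anchors}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
(a)$\Rightarrow$(b). If $e$ is an escape direction and $x^*\in\X^*$, then $\Gap(x^*+te)\le\Gap(x^*)\le0$ for all $t\ge0$. Hence $\X^*$ is unbounded.

(b)$\Rightarrow$(c). Let $S$ be the compact, possibly empty, set of unit vectors in the recession cone of $\X$. For each $e\in S$, some $z\in\X$ has $\ip{V(z)}e>0$. By compactness there are $z_1,\dots,z_n$ and $\mu>0$ with $\max_i\ip{V(z_i)}e\ge2\mu$ on $S$. Suppose that (c) fails for every $\lambda$. Then there are $x^k\in\X$ with
\[
\max_i\ip{V(z_i)}{x^k-z_i}<\mu|x^k|-k .
\]
This forces $|x^k|\to\infty$. Since $\X$ is closed and convex, any limit point $e$ of $x^k/|x^k|$ lies in $S$. It satisfies $\max_i\ip{V(z_i)}e\le\mu$, a contradiction.

(c)$\Rightarrow$(a). The set $\X^*$ is the intersection of the closed sets $H_w=\{x\in\X:\ip{V(w)}{x-w}\le0\}$ over $w\in\X$. By (c), $\bigcap_iH_{z_i}$ is compact. It remains to check the finite intersection property. Given $w_1,\dots,w_m\in\X$, let $M_{jk}=\ip{V(w_j)}{w_k-w_j}$. Monotonicity gives $M_{jk}+M_{kj}\le0$, so $\zeta^\top M\zeta\le0$ for every probability vector $\zeta$. By the minimax theorem, some probability vector $\xi$ has $M\xi\le0$. Then $\sum_k\xi_kw_k\in\bigcap_jH_{w_j}$.

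The final claim follows from (c) and $\ip{V(x)}{x-z_i}\ge\ip{V(z_i)}{x-z_i}$.
\end{proof}

\subsection{The pathwise descent inequality}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Write $g=V(x)+U$, $g'=V(y)+U'$, $A=|x-y|$ and $B=|x_+-y|$.

\emph{Case (S1).} We begin with the standard extragradient estimate. For any $z\in\X$, the two projections give
\begin{align*}
|x_+-z|^2&\le|x-z|^2-|x-x_+|^2-2\eta\ip{g'}{x_+-z},\\
2\gamma\ip g{x_+-y}&\ge2\ip{x-y}{x_+-y}=A^2+B^2-|x-x_+|^2 .
\end{align*}
Split $\ip{g'}{x_+-z}=\ip{g'}{y-z}+\ip g{x_+-y}+\ip{g'-g}{x_+-y}$. Since $|g'-g|\le\ell A+|U-U'|$ and $\alpha\le1$,
\[
|x_+-z|^2\le|x-z|^2-2\eta\ip{g'}{y-z}-\alpha(A^2+B^2)+2\alpha\theta AB+2\eta|U-U'|B .
\]
Young's inequality then gives
\begin{equation}\label{eq:basic}
|x_+-z|^2\le|x-z|^2-2\eta\ip{g'}{y-z}-\alpha(1-\theta)\Big(A^2+\frac{B^2}2\Big)+\frac{2\alpha\gamma^2}{1-\theta}|U-U'|^2 .
\end{equation}
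This holds for all $z\in\X$ simultaneously, so we may take $z$ to be an anchor of $y$. We remove the anchor using
\begin{equation}\label{eq:remove}
\begin{aligned}
|x_+|^2-|x|^2&\le|x_+-z|^2-|x-z|^2+2|z|(A+B),\\
-\ip{U'}{y-z}&\le-\ip{U'}x+|U'|(A+|z|).
\end{aligned}
\end{equation}
As $|z|\le R$, the resulting errors are at most $KN(A+B+1)$. By Young's inequality they are absorbed by half of the negative quadratic term in \eqref{eq:basic}, at the cost of $KN^2$. Applying \eqref{eq:anchor} at $y$, we get
\begin{equation}\label{eq:mid}
|x_+|^2\le|x|^2-2\eta\ip{U'}x-c(|y|^q+A^2)+KN^2 .
\end{equation}
Finally, $u^q\le(1+|y|+A)^q\le9(2+|y|^q+A^2)$ and $r(x)\le A+\gamma|U|$. Thus \eqref{eq:mid} implies \eqref{eq:path}.

\emph{Case (S2).} Let $w=V(y)+U$. Since $x-y=\gamma g$, we have $|w-g|\le\theta|g|$. Hence $(1-\theta)|g|\le|w|\le(1+\theta)|g|$ and
\[
2\ip wg\ge|w|^2+(1-\theta^2)|g|^2\ge\frac{2|w|^2}{1+\theta}.
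\]
Let $z$ be an anchor of $y$. From $x=(y-z)+z+\gamma g$ we obtain
\[
|x_+|^2=|x|^2-2\eta\ip{U'}x-2\eta\ip{V(y)}{y-z}-2\eta\ip{V(y)}z-2\eta\gamma\ip{V(y)}g+\eta^2|V(y)+U'|^2 .
\]
Apply \eqref{eq:anchor} and substitute $V(y)=w-U$. This gives
\[
|x_+|^2\le|x|^2-2\eta\ip{U'}x-2\eta\mu|y|^q-2\eta\Big(\frac\gamma{1+\theta}-\rho-\frac\eta2\Big)|w|^2+KN(|w|+N).
\]
The bracket is positive by (S2). Young's inequality and $A\le\gamma|w|/(1-\theta)$ give \eqref{eq:mid}, and we conclude as before.

\emph{Case (S3).} Let $z$ be an anchor of $x$. We have $|x_+-z|\le|x-z-\gamma g|$ and $|x_+-x|\le\gamma|g|$. With \eqref{eq:anchor} and \eqref{eq:remove}, these give
\[
|x_+|^2\le|x|^2-2\gamma\ip Ux-2\gamma\mu|x|^q+2\gamma\Big(\rho+\frac\gamma2\Big)|V(x)|^2+KN(|V(x)|+N).
\]
The bracket is negative. Young's inequality and $r(x)\le\gamma|V(x)|$ give \eqref{eq:path}.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:main}}

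\subsection{Minorization and drift}\label{app:minor}

We first check the claim made after Assumption~\ref{as:noise}. Let $U=U^a+U^b$ with independent summands, where for $x\in C$ the density of $U^a(x)$ is at least a fixed positive function $f_C$. Then $\Prob(|U^a|\le1)\ge c$, so
\[
c\,\Prob(|U^b|>M'+1)\le\Prob(|U|>M')\le\sigma^2/M'^2 .
\]
Thus $U^b$ lies in a fixed ball with probability at least $1/2$. Condition on $U^b$. The claim follows because the integral of $f_C$ over a subset of a fixed ball with measure at least $\varepsilon$ is bounded away from zero.

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $\psi$ be the image of the standard Gaussian measure under $\Pi$. Let $C$ be bounded and $\psi(S)>0$. Choose a bounded Borel set $S'\subseteq\Pi^{-1}(S)$ of positive Lebesgue measure. For $x\in C$, Chebyshev's inequality shows that, with probability at least $1/2$, both $y$ and $w=x-\eta V(y)$ lie in a bounded set that depends only on $C$. We have $x_+\in S$ whenever $U'\in(w-S')/\eta$. Applying Assumption~\ref{as:noise} conditionally on $y$ gives
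\begin{equation}\label{eq:reach}
\inf_{x\in C}P(x,S)>0 .
\end{equation}
So the chain is irreducible. By Fact~\ref{f:small}, some small set $S$ has $\psi(S)>0$, and then \eqref{eq:reach} shows that $C$ is small. If the period were at least two, some cyclic class $S$ would have $\psi(S)>0$ and $P(x,S)=0$ for $x\in S$. This contradicts \eqref{eq:reach}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
(i) We may assume $a\le1/2$. Put $Q=u^2-au^q\in[u^2/2,u^2]$, and let $Z$ be the sum of the last two terms of \eqref{eq:path}. Then $u(x_+)^2\le Q+Z$, $|Z|\le K(uN+N^2)$ and $0\le\E Z\le K\E N^2$. We claim that
\begin{equation}\label{eq:taylor}
(Q+Z)^{p/2}\le Q^{p/2}+\tfrac p2Q^{p/2-1}Z+K(u^{p-2}N^2+N^p).
\end{equation}
Fix $\varepsilon>0$ so that $N\le\varepsilon u$ implies $|Z|\le Q/2$. If $N\le\varepsilon u$, the Taylor remainder is at most $Ku^{p-4}Z^2\le Ku^{p-2}N^2$. If $N>\varepsilon u$, each term involving $Q$ or $Z$ is at most $KN^p$ in absolute value. This proves \eqref{eq:taylor}.

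Since $p\ge2$, we have $Q^{p/2}\le u^p-au^{p-2+q}$. Taking expectations gives
\begin{equation}\label{eq:pdrift}
Pu^p\le u^p-au^{p-2+q}+K\big(u^{p-2}\E N^2+\E N^p\big).
\end{equation}
The moments of $N$ are bounded and $q>0$. Hence $Pu^p\le u^p(1-\frac a2u^{q-2})$ outside a bounded set $C$. For $k\le p$, Jensen's inequality gives
\[
Pu^k\le u^k\big(1-\tfrac a2u^{q-2}\big)^{k/p}\le u^k-\tfrac{ka}{2p}u^{k-2+q}\qquad\text{outside }C.
\]
On $C$, the function $Pu^k$ is bounded by \eqref{eq:pdrift}.

(ii) We prove a scaled version that is also needed for Theorem~\ref{thm:gamma}. Suppose that, for some $h\in(0,1]$ with $\eta\le K_0h$,
\begin{equation}\label{eq:scaled}
u(x_+)^2\le u^2-ah^2u-2\eta\ip{U'}x+K_0h^2N^2 .
\end{equation}
We show that
\begin{equation}\label{eq:expdrift}
Pe^{\tau u}\le(1-ch^2)e^{\tau u}+bh^2\one_{\{u\le M\}},
\end{equation}
where $\tau,c,b,M$ depend only on $a$, $K_0$ and the exponential moment bound. Part (ii) is the case $h=1$.

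By \eqref{eq:scaled}, $u(x_+)^2\le(u+K_1hN)^2$ with $K_1=\max(K_0,1)$. Also $u(x_+)-u\le(u(x_+)^2-u^2)/(2u)$. Therefore
\[
u(x_+)-u\le Y:=\min\Big\{K_1hN,\ -\frac{ah^2}2-\frac{\eta\ip{U'}x}u+\frac{K_0h^2N^2}{2u}\Big\}.
\]
The second entry is at least $-(a/2+K_0)hN$, so $|Y|\le KhN$. Its mean is at most $h^2(-a/2+K/u)$, which therefore bounds $\E Y$. The variable $N$ has an exponential moment uniformly in $x$. Using $e^v\le1+v+v^2e^{|v|}$, we find a constant $K_2$ such that, for all small $\tau$,
\[
\E e^{\tau Y}\le1+\tau h^2\Big(-\frac a2+\frac{K_2}u+K_2\tau\Big).
\]
Taking $\tau\le a/(8K_2)$ and $M=8K_2/a$ gives \eqref{eq:expdrift}.
\end{proof}

\begin{remark}
Part (i) remains true if $(\E|U(x)|^p)^{2/p}\le K+\delta|x|^q$ with $\delta$ small enough. Indeed, $|y|\le K(u+|U|)$ gives $(\E N^p)^{2/p}\le K(1+\delta u^q)$. Since $qp/2\le p-2+q$, the last term of \eqref{eq:pdrift} is then at most $K(u^{p-2}+\delta u^{p-2+q})$. Lemma~\ref{lem:small} uses the variance only on bounded sets. Hence Theorems~\ref{thm:erg}(i),(iii) and~\ref{thm:clt} hold for such noise.
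\end{remark}

\subsection{Invariant measure and limit theorems}

\begin{proof}[Proof of Theorem~\ref{thm:erg}]
Lemmas~\ref{lem:path}--\ref{lem:drift} verify the hypotheses of Fact~\ref{f:drift}. Part (a) of that fact, with $W=u^p$ and $f=u^{p-2+q}$, gives the first assertions. Part (b), with $W=u^k$ or $W=e^{\tau u}$, gives (i) and (ii). Part (c), with $W=u^p$, $\zeta=(2-q)/p$ and $\beta=(p-s)/(2-q)$, gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Part (i) follows from Fact~\ref{f:lln}. For (ii), Lemma~\ref{lem:drift} with $k=p/2$ gives $Pu^{p/2}\le u^{p/2}-cu^s+b\one_C$. Since $p/2\le p/2+s=p-2+q$, we have $\pi(u^{p/2})<\infty$. Fact~\ref{f:drift}(a) now gives $\sum_t|P^t\bar\phi|\le Ku^{p/2}$, and hence
\[
\sum_{t\ge0}\pi(|\bar\phi\,P^t\bar\phi|)\le K\pi(u^{s+p/2})=K\pi(u^{p-2+q})<\infty .
\]
Fact~\ref{f:clt} proves the claim for the stationary chain. For any other initial point, use the coupling of Fact~\ref{f:lln}. The two sequences of partial sums differ by at most a finite random variable, which vanishes after division by $\sqrt T$.
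\end{proof}

\subsection{The exact criterion}

\begin{lemma}\label{lem:escape}
Let Assumptions~\ref{as:oracle} and~\ref{as:noise} hold. If there is an escape direction $e$, then neither algorithm has a stationary distribution, whatever the step-sizes.
\end{lemma}

\begin{proof}
For every $w\in\R^d$ we have $\Pi w+e\in\X$, so the projection inequality gives $\ip{w-\Pi w}e\le0$. Writing $s_t=\ip{x_t}e$, we obtain
\[
s_1\ge s_0-\eta\ip{V(y)+U'}e\ge s_0+\xi,\qquad\xi:=-\eta\ip{U'}e .
\]
Given $(x_0,y)$, the variable $\xi$ has mean zero. By Assumption~\ref{as:noise}, it is not almost surely zero.

Suppose that $x_0$ has a stationary law. Let $\chi(s)=\log(1+e^s)$, which is increasing, strictly convex and $1$-Lipschitz. The variable $\chi(s_0+\xi)-\chi(s_0)$ is integrable, and its mean is positive by Jensen's inequality. Hence $\E[\chi(s_1)-\chi(s_0)]>0$.

On the other hand, $\Delta_M=\min(\chi(s_1),M)-\min(\chi(s_0),M)$ has mean zero by stationarity, and $\Delta_M\ge-|\xi|$. Letting $M\to\infty$, Fatou's lemma gives $\E[\chi(s_1)-\chi(s_0)]\le0$. This is a contradiction.
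\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Clearly (c) implies (b). We show that (a) implies Assumptions~\ref{as:anchor} and~\ref{as:step} with $q=1$, and that the failure of (a) produces an escape direction. Theorem~\ref{thm:erg} then gives (a)$\Rightarrow$(c), and Lemma~\ref{lem:escape} gives (b)$\Rightarrow$(a).

\emph{(M1).} Both statements are contained in Lemma~\ref{lem:geometry}.

\emph{(M2).} The step-size condition gives $\rho\ell<1$, so $\Phi=I+\rho V$ is a homeomorphism of $\R^d$. The operator $\tilde V=V\circ\Phi^{-1}$ is continuous, and it is monotone because $V$ is $\rho$-cohypomonotone. It has the same zeros and the same range as $V$, hence the same escape directions. Apply Lemma~\ref{lem:geometry} to $\tilde V$. If (a) fails, there is an escape direction. If (a) holds, an anchor $z$ of $\Phi(x)$ for $\tilde V$ satisfies
\[
\ip{V(x)}{x-z}+\rho|V(x)|^2\ge\mu|\Phi(x)|-\lambda\ge\mu(1-\rho\ell)|x|-K .
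\]

\emph{(M3).} If (a) fails, Lemma~\ref{lem:geometry} gives an escape direction. Suppose that (a) holds, and let $z_i$ attain the maximum in Lemma~\ref{lem:geometry}(c). If $|V(x)|^2=o(|x|)$, then
\[
\ip{V(x)}{x-z_i}\ge\mu|x|-\lambda\ge\tfrac\mu2|x|+\gamma|V(x)|^2-K .
\]
If $V$ is cocoercive, fix $\beta\in(\gamma/2,1/\ell)$. Then
\[
\ip{V(x)}{x-z_i}\ge\mu|x|-\lambda+\ell^{-1}|V(x)-V(z_i)|^2\ge\mu|x|+\beta|V(x)|^2-K .
\]
In both cases (S3) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
If $r(x)\ge c|x|-c'$, then \eqref{eq:path} holds with $q=2$ after changing $a$ and $K$. The proof of Theorem~\ref{thm:erg}(i) with $k=1$ gives \eqref{eq:geo}.

Otherwise there are $x^n\in\X$ with $|x^n|\to\infty$ and $r(x^n)/|x^n|\to0$. We have $|x-\Pi(x-\eta V(x))|\le\max(1,\alpha)r(x)$. This is immediate on $\R^d$, and for $\alpha\le1$ it holds because the left side is nondecreasing in $\eta$. Together with $|x-y|\le r(x)+\gamma|U|$, it gives $|x_+-x|\le K(r(x)+N)$. Since $r$ is Lipschitz,
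\[
\E|x_{t+1}-x_0|\le K\big(\E|x_t-x_0|+r(x_0)+1\big).
\]
By induction, $\E|x_t-x_0|\le K_t(r(x_0)+1)$. Hence $P^tu(x^n)/u(x^n)\to1$ as $n\to\infty$, for each fixed $t$. Under \eqref{eq:geo} this limit would be at most $K\kappa^t$, which is less than $1$ for large $t$.
\end{proof}

\subsection{Dependence on the step-size}

We use a Mineka-type coupling \cite{Lindvall,LW}. As in \cite{EGZ,EM}, we measure progress by a concave function of the distance plus a Lyapunov term.

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Translate so that $0\in\X^*$, which changes $e^{\tau u}$ by a bounded factor. Assume $\gamma\le\min(1,1/(2\ell))$. In this proof, $c$ and $K$ do not depend on $\gamma$.

\emph{Step 1: uniform drift.} Let $z$ be an anchor of $y$ from Lemma~\ref{lem:geometry}. Since $\ip{V(y)}y\ge0$,
\[
\ip{V(y)}{y-\gamma z}\ge\gamma\ip{V(y)}{y-z}\ge\gamma(\mu|y|-\lambda)\ge\gamma\big(\mu(u-1-A)-\lambda\big).
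\]
Apply \eqref{eq:basic} and \eqref{eq:remove} with $\gamma z$ in place of $z$. We get
\[
u(x_+)^2\le u^2-2\alpha\mu\gamma^2u-2\eta\ip{U'}x-\tfrac\alpha4(A^2+B^2)+K\gamma N(A+B)+K\gamma^2N^2 .
\]
Young's inequality gives \eqref{eq:scaled} with $h=\gamma$. By \eqref{eq:expdrift}, there are $\tau,c_0,b>0$ independent of $\gamma$ such that $W=e^{\tau u}$ satisfies
\begin{equation}\label{eq:W}
PW\le(1-c_0\gamma^2)W+b\gamma^2 .
\end{equation}

\emph{Step 2: the coupling.} Let $f$ be the density of the absolutely continuous part of the noise law. The overlap $\omega(v)=\int\min(f(w),f(w+v))\,dw$ is continuous and $\omega(0)>0$. Choose $\varepsilon,j>0$ such that $\omega(v)\ge2\varepsilon$ for $|v|\le j$. For such $v$, put
\[
k_v(w)=\frac{\varepsilon}{\omega(v)}\min(f(w),f(w+v)).
\]
Give mass $k_v(w)\,dw$ to each of the pairs $(w+v,w)$ and $(w,w+v)$. This uses the density $k_v(w)+k_v(w-v)\le f(w)$ in each marginal, so the remaining mass can be placed on the diagonal. We obtain two copies of the noise whose difference is $v$, $-v$ or $0$, with probabilities $\varepsilon$, $\varepsilon$ and $1-2\varepsilon$.

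Start two chains at $x\ne\tilde x$ and let $s=|x-\tilde x|$. Use the same noise $U$ in both look-ahead steps. Then $x-\tilde x=y-\tilde y+\gamma(V(x)-V(\tilde x))$ and $|y-\tilde y|\le2s$. Let
\[
\Delta=x-\tilde x-\eta\big(V(y)-V(\tilde y)\big),\qquad s'=|\Delta|.
\]
By monotonicity,
\[
s'^2\le s^2-2\eta\gamma\ip{V(y)-V(\tilde y)}{V(x)-V(\tilde x)}+\eta^2|V(y)-V(\tilde y)|^2\le(1+8\theta^2)s^2,
\]
so $s'\le(1+4\theta^2)s$. Given $U$, couple the two update noises as above, with $v$ parallel to $\Delta$ and $\eta|v|=\min(s',\eta j)$. The new distance $s''$ equals $s'\pm\min(s',\eta j)$ with probability $\varepsilon$ each, and equals $s'$ otherwise. Once the chains meet, they move together.

\emph{Step 3: progress at bounded distance.} Put $H=W(x)+W(\tilde x)$, and fix $D$ so that $s>D$ implies $H\ge4b/c_0$. Fix $\beta>0$ with
\[
\varepsilon\beta^2\alpha^2j^2\ge4\beta\ell^2D+2 .
\]
Let $\delta=(\beta\eta j)^2$ and $G(s)=e^{-\beta s}+\delta\one_{\{s=0\}}$. We claim that
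\[
\E[G(s'')\mid s']\ge(1+\varepsilon\delta)e^{-\beta s'} .
\]
For $s'>\eta j$, this follows from $e^{\beta\eta j}+e^{-\beta\eta j}-2\ge\delta$. For $s'\le\eta j$, it follows from convexity of $e^{-\beta s}$ and from $\Prob(s''=0\mid s')\ge\varepsilon$.

By the choice of $\beta$, there is $\gamma_1$ such that $\delta\le1$ and $(1+\varepsilon\delta)e^{-4\beta\theta^2D}\ge1+\gamma^2$ for all $\gamma\le\gamma_1$. For $0<s\le D$ we then have $\E G(s'')\ge G(s)+\gamma^2e^{-\beta D}$. The function $F(s)=1+\delta-G(\min(s,D))$ is nondecreasing, takes values in $[0,2]$, vanishes at $0$ and is constant on $[D,\infty)$. Since $F\le1+\delta-G$, with equality on $[0,D]$,
\begin{equation}\label{eq:F}
\E F(s'')\le F(s)-\gamma^2e^{-\beta D}\one_{\{s\le D\}}\qquad\text{for all }s>0 .
\end{equation}

\emph{Step 4: contraction.} Let $\Lambda=e^{-\beta D}/(2b)$ and $\Psi(x,\tilde x)=F(s)+\Lambda H\one_{\{x\ne\tilde x\}}$. For $x\ne\tilde x$, \eqref{eq:W}, \eqref{eq:F} and the choice of $D$ give
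\[
\E\Psi(x_+,\tilde x_+)\le\Psi-\Lambda c_0\gamma^2H+2\Lambda b\gamma^2\one_{\{s>D\}}\le\Psi-\tfrac12\Lambda c_0\gamma^2H\le(1-c\gamma^2)\Psi .
\]
The last step uses $F\le2\le H$. If $|\phi|\le W$, then $|\phi(x)-\phi(\tilde x)|\le\Psi(x,\tilde x)/\Lambda$. Hence
\begin{equation}\label{eq:contract}
\|P^t(x,\cdot)-P^t(\tilde x,\cdot)\|_W\le Ke^{-c\gamma^2t}\big(W(x)+W(\tilde x)\big).
\end{equation}
Integrating $\tilde x$ against $P(x,\cdot)$ shows that $P^t(x,\cdot)$ is Cauchy in $\|\cdot\|_W$. Its limit $\pi_\gamma$ is stationary. By \eqref{eq:contract} the limit does not depend on $x$, so it is the only stationary distribution. Integrating \eqref{eq:W} gives $\pi_\gamma(W)\le b/c_0$. Integrating \eqref{eq:contract} against $\pi_\gamma(d\tilde x)$ completes the proof.
\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) In both cases $x_+=Mx+\xi$, where $\xi$ is a non-degenerate Gaussian vector and $M$ is a multiple of an orthogonal matrix. The multiple is $1-\alpha\theta(1-\theta)\ge1$ for SEG and $(1-2\gamma\mu+\gamma^2L^2)^{1/2}\ge1$ for SGDA. Given $x_0$, the iterate $x_t$ is therefore Gaussian with covariance at least $ctI$. So $P^t(x,C)\to0$ for all $x$ and all bounded $C$, which excludes a stationary distribution.

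(ii) Theorem~\ref{thm:iff} applies for every $p\in[2,m)$, so $\pi$ exists and has a first moment. Let $x_0\sim\pi$ and $f(x)=(x-v)_+$. Write $x_1=w-\eta U'$, where $|w-x_0|\le\eta$ and $U'$ is independent of $w$. By stationarity,
\[
\E[f(x_1)-f(w)]=\E[f(x_0)-f(w)]\le\eta\,\pi(x>v).
\]
The conditional mean of $f(x_1)-f(w)$ given $w$ is nonnegative by Jensen's inequality. On the event $|w|\le v$, it is at least $\E(-\eta U'-2v)_+\ge cv^{1-m}$. This event has probability at least $1/2$ for large $v$, which proves the tail bound.

For the rate we compare tails, as in \cite{Hairer}. Let $\max(2,m-1)<p<m$. Lemma~\ref{lem:drift} gives $P^tu^p(0)\le1+bt$, so
\[
\|P^t(0,\cdot)-\pi\|_{\rm TV}\ge cv^{1-m}-(1+bt)v^{-p}.
\]
Take $v=(Kt)^{1/(1+p-m)}$ with $K$ large. The right side is then at least $ct^{-(m-1)/(1+p-m)}$. Choosing $p$ close to $m$ gives the claim.

Finally, let $s>m/2-1$, and put $v=T^\beta$ with $1/(2s+2)<\beta<1/m$. With probability tending to one, some update noise before time $T/2$ exceeds $3v/\eta$ in absolute value. In that case the first time $t_0$ with $|x_{t_0}|\ge v$ is at most $T/2+1$. During the next $n=\lfloor v/(4\eta)\rfloor=o(T)$ steps, the operator moves the iterate by at most $v/4$. By the strong Markov property and Kolmogorov's inequality, the noise moves it by at most $v/4$, except with probability $O(n/v^2)\to0$. So, for any fixed centering constant, these $n$ steps add at least $cv^{s+1}$ to the partial sum. Since $v^{s+1}/\sqrt T\to\infty$, the rescaled partial sum process is not tight.

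(iii) Here $\E x_t=M^tx$, where $M=(1-\alpha\gamma^2)I-\alpha\gamma J$ is a rotation scaled by a factor in $[1-\gamma^2,1)$. Thus $\pi_\gamma$ has mean zero and $|\E x_t|\ge(1-\gamma^2)^t|x|$. Test against $\phi=\tau\ip\cdot e$, where $e$ is a unit vector in the direction of $\E x_t$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:app}}

Both proofs use the same stationary inequality. Fix a deterministic $z\in\X$. We have $\E\ip{U'}{y-z}=0$ and $\E|U-U'|^2\le2\sigma^2$. So \eqref{eq:basic} gives, for $W(x)=|x-z|^2$,
\[
PW\le W-2\eta(F-\epsilon_\gamma),\qquad F(x):=\E\Big[\ip{V(y)}{y-z}+\frac{1-\theta}{2\gamma}|x-y|^2\ \Big|\ x\Big].
\]
Let $x\sim\pi$. In both applications $q\ge1$, so $x$ and $y$ are integrable by Theorem~\ref{thm:erg}. Suppose that $\ip{V(y)}{y-z}$ is bounded below by an affine function of $y$. Then $\pi(F^-)<\infty$. Fact~\ref{f:comp}, with $f=2\eta F^+$ and $g=2\eta(F^-+\epsilon_\gamma)$, yields
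\begin{equation}\label{eq:stat}
\E\ip{V(y)}{y-z}+\frac{1-\theta}{2\gamma}\E|x-y|^2\le\epsilon_\gamma .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Take $z=x^*$ and put $\nu=(1-\theta)/(2\gamma)$. By \eqref{eq:wqsm} and \eqref{eq:stat}, $\mu\E|y-x^*|^2+\nu\E|x-y|^2\le\lambda+\epsilon_\gamma$. The claim follows from
\[
|x-x^*|^2\le\big(\mu^{-1}+\nu^{-1}\big)\big(\mu|y-x^*|^2+\nu|x-y|^2\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The pair $(x_t,y_t)$ is a Markov chain, and $y_t$ is drawn from $x_t$ by a fixed kernel. Its law therefore converges in total variation to the same limit from every initial point. By Fact~\ref{f:lln}, the averages converge almost surely to the stationary means $\bar x_\gamma=\E x$ and $\bar y_\gamma=\E y$.

Monotonicity gives $\ip{V(y)}{y-z}\ge\ip{V(z)}{y-z}$, so \eqref{eq:stat} holds for every $z\in\X$. It yields $\ip{V(z)}{\bar y_\gamma-z}\le\epsilon_\gamma$, which is the gap bound. For $z\in\X^*$, the first term of \eqref{eq:stat} is nonnegative. Hence $\E|x-y|^2\le4\gamma^2\sigma^2/(1-\theta)^2$, which bounds $|\bar x_\gamma-\bar y_\gamma|$.

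In Example~\ref{ex:saddle}, the function $y\mapsto\mathcal L(y_1,z_2)-\mathcal L(z_1,y_2)$ is convex and is at most $\ip{V(y)}{y-z}$. Jensen's inequality and \eqref{eq:stat} give the last claim.
\end{proof}

\end{document}
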